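# Influence Maximization at Community Level with Relaxed Thresholds: Exponential Submodularity and the Cost of Many Communities

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Influence Maximization at the Community level (IMC), introduced by Nguyen, Zhou and Thai, k seeds are chosen in a network with r communities, and a community pays a benefit once a threshold number of its members are active. With arbitrary thresholds, no approximation ratio is possible unless NP ⊆ BPP. We study the problem when the algorithm, but not the optimum, may lower all thresholds by a constant factor. For every submodular threshold model, including Independent Cascade and Linear Threshold, we obtain ratio $1-1/e-\epsilon$ with thresholds multiplied by $\epsilon^2/250$, and ratio $1/6$ with thresholds multiplied by $1/12$. For fixed $\epsilon$, the running time is $2^{O(r)}$ times a polynomial in the input size and in the ratio of the total benefit to a given lower bound on the optimum. For $0\le\alpha<1$, ratio $\Omega(r^{-\alpha})$ needs only $2^{O(r^{1-\alpha})}$ in place of $2^{O(r)}$. Already for Independent Cascade, and for every constant relaxation, the constant $1-1/e$ is optimal unless NP ⊆ BPP, and the exponent $1-\alpha$ is optimal unless 3SAT on formulas of size $N$ has a randomized $2^{N^{1-\Omega(1)}}$-time algorithm. The main tool is an inequality for exponential moments of cascades whose first-order term is the Mossel–Roch submodularity theorem.**

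***Index Terms*—Influence Maximization; Communities; Approximation Algorithms; Submodularity; Correlation Inequalities**

## I. Introduction

Influence Maximization (IM) asks for $k$ seeds that activate as many users as possible in expectation [2]. Its theory rests on a local-to-global principle proved by Mossel and Roch [3]. If each user responds submodularly to their neighbors, then the expected spread is submodular in the seeds, and greedy selection has ratio $1-1/e$.

In an election or a group purchase, nothing is gained from a community until enough of its members are convinced. Nguyen, Zhou and Thai [1] formulated this as the IMC problem and showed that its objective is not submodular. For general thresholds they gave two guarantees. One is a data-dependent sandwich ratio. The other is essentially $\lfloor k/h\rfloor/r$, where $h$ is the largest threshold, and it vanishes when $h>k$.

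We ask how much of the theory of IM survives with large thresholds. Some relaxation is unavoidable, so we let the algorithm reach a constant fraction $\gamma$ of each threshold. The budget remains $k$, and the optimum must meet the full thresholds. Our contributions are as follows.

- We strengthen the Mossel–Roch theorem. Let $R(S)$ be the final active set in a submodular threshold model, and let $f$ be monotone and submodular. A special case of Theorem 2 is
$$\mathbb E e^{f(R(A))}\cdot\mathbb E e^{f(R(B))}\ \ge\ \big(\mathbb E e^{f(R(A\cap B))/2}\big)^2\cdot\mathbb E e^{f(R(A\cup B))}.\tag{1}$$
- In all these models, and for arbitrary thresholds, we obtain ratio $1-1/e-\epsilon$ with $\gamma$ depending only on $\epsilon$. The time is $2^{O(r)}$ times a polynomial, in the sense of Section II-A. If the optimum is a constant fraction of the total benefit, a constant ratio is possible for every $\gamma<1-1/e$ (Theorem 3).
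- We determine the cost of many communities. At $\gamma=1/12$, ratio $\Omega(r^{-\alpha})$ is attainable in time $2^{O(r^{1-\alpha})}$ times a polynomial (Corollary 1). Under the assumptions of Theorem 1, neither this exponent nor either occurrence of $1-1/e$ above can be improved.

**Related work.** Zhu, Ghosh and Wu [4] study a similar group objective, also through a sandwich bound. Zhang et al. [5] minimize the number of seeds needed to reach one threshold with a given probability. Their additive error depends on the concentration of the spread, whereas we assume no concentration. Ohsaka and Yoshida [6] control the lower tail of the spread with portfolios of seed sets. When the local responses are themselves non-submodular, even the expected spread is hard to approximate [2], [7].

Several of our tools adapt earlier ideas. The entropy coupling in Theorem 2 follows the transport proof of the Four Functions Theorem by Gozlan et al. [8]; see also [9]. We combine it with a splitting of activation functions that takes the place of independent edges. Lemma 5 is an inequality of Hoffmann-Jørgensen type [10], proved with the antisense coupling of [3]. Our time-dependent weights are those of distorted greedy [11]. The lower bound uses sampled products as in [12] and composition with an expander as in [13].

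**Organization.** Section II defines the problem and proves the lower bounds. Section III proves the cascade inequalities. Section IV turns them into potentials for one community, and Section V combines the potentials into an algorithm. Section VI concludes.

## II. Models and Problem Definition

### A. Propagation Model and Problem Definition

Let $V$ be a set of $n$ nodes. An *activation function* is a nondecreasing map $g:2^V\to[0,1]$ with $g(\emptyset)=0$. In a *threshold model*, each node $v$ has an activation function $g_v$ and draws an independent uniform *resistance* $\theta_v\in(0,1)$.

A set $Q$ is *closed* if $g_v(Q)<\theta_v$ for all $v\notin Q$. The final active set $R(S)=R(S,\theta)$ is the smallest closed superset of the seed set $S$. It grows with $S$ and shrinks as $\theta$ grows.

The model is *submodular* if every $g_v$ is. Independent Cascade (IC) is the case $g_v(Q)=1-\prod_{u\in Q}(1-w(u,v))$, and Linear Threshold is the case $g_v(Q)=\sum_{u\in Q}w(u,v)$ [2].

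Communities $C_1,\dots,C_r\subseteq V$ have benefits $b_i>0$ and integer thresholds $1\le h_i\le|C_i|$. They may overlap in our algorithms, and they are disjoint in our lower bounds. Put $b=\sum_i b_i$ and $X_i(S)=|R(S)\cap C_i|$.

**Definition 1.** (Relaxed IMC) *For $0<\gamma\le1$, let*
$$c_\gamma(S)=\sum_{i=1}^r b_i\Pr[X_i(S)\ge\gamma h_i],\qquad \mathrm{OPT}=\max_{|S|=k}c_1(S).$$
*An algorithm has ratio $\rho$ at level $\gamma$ if, with probability at least $2/3$, it returns a set $S$ of at most $k$ nodes with $c_\gamma(S)\ge\rho\,\mathrm{OPT}$.*

The input includes a number $L$ with $0<L\le\mathrm{OPT}$. Throughout, *polynomial* means polynomial in $n$, $r$ and $b/L$, with a simulation of the diffusion counted as one step. The sample bound of [1] depends on a lower bound on the optimum in the same way. If $k\ge\max_i h_i$, we may take $L=\max_i b_i$, and then $b/L\le r$.

### B. Challenges of the Relaxed Problem

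**Theorem 1.** *Fix $\gamma\in(0,1]$ and consider algorithms at level $\gamma$ in the IC model.*

*(a) Let $\alpha,\beta\ge0$ and $\alpha+\beta<1$. If ratio $r^{-\alpha}$ is attainable in time $2^{O(r^\beta)}$ times a polynomial, then 3SAT formulas of size $N$ can be decided in randomized time $2^{N^{1-\Omega(1)}}$. If $\beta=0$, then NP ⊆ BPP.*

*(b) For $r=1$, no polynomial algorithm has a constant ratio above $1-1/e$ unless NP ⊆ BPP.*

*(c) For $r=1$ and $\gamma>1-1/e$, no polynomial algorithm has a positive ratio unless NP ⊆ BPP.*

*Proof.* (a) A Label Cover instance is a biregular bipartite graph on $(A,B)$ with a map $\pi_{xy}:\Sigma_A\to\Sigma_B$ on each edge. A labeling satisfies the edge $xy$ if $\pi_{xy}$ sends the label of $x$ to that of $y$. For every constant $\delta>0$, 3SAT reduces in polynomial time to instances of size $N^{1+o(1)}$ over constant alphabets [14]. Satisfiable formulas give fully satisfiable instances. Otherwise, every labeling satisfies at most a $\delta$ fraction of the edges.

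Put $K=\lceil8/\gamma\rceil$ and $M=K^2$. Choose an integer $s$ with $\beta':=1-\alpha-2/s>\beta$, and choose $\delta$ so that
$$2(2K^4\delta)^{4/K}\le M^{-s}.$$
Let $H$ be a regular undirected multigraph of constant degree on $A$ whose normalized second singular value is at most $\sqrt\delta$ [15].

Create a *label node* $(z,a)$ for every $z\in A$ and every labeling $a$ of the $H$-neighbors of $z$. There are $N_0\le N^{1+o(1)}$ label nodes. Set $k=|A|$.

A random *block* is built as follows. Choose $y\in B$ uniformly, and choose $Z\subseteq\Sigma_B$ by including each label independently with probability $1/M$. Create one new member for every path $y,x,z$ consisting of a Label Cover edge and an edge of $H$. This member receives an edge of weight 1 from $(z,a)$ whenever $\pi_{xy}(a(x))\in Z$.

A community consists of $\ell$ independent blocks. Its benefit is 1, and its threshold is its size. We create $r=M^{s\ell}$ independent communities, where $\ell$ is the least integer with $r^{\beta'}\ge N$.

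*Satisfiable case.* Seed the restrictions of a satisfying labeling. Each community is fully active with probability $M^{-\ell}$. Hence $\mathrm{OPT}\ge r^{1-1/s}/2$ with probability $1-o(1)$.

*Unsatisfiable case.* Fix a set $F$ of at most $k$ label nodes. Call $z$ *heavy* if more than $K$ of its label nodes lie in $F$. Let $\phi(y)$ be the fraction of paths from $y$ that end at a heavy vertex. Regularity gives $\mathbb E\phi\le1/K$. The spectral bound and Jensen's inequality give $\operatorname{Var}\phi\le\delta$. Thus $\Pr[\phi\ge2/K]\le K^2\delta$.

Give the path $y,x,z$ the list $\{\pi_{xy}(a(x)):(z,a)\in F\}$ if $z$ is not heavy, and the empty list otherwise. Let $\psi(y,Z)$ be the fraction of paths from $y$ whose lists meet $Z$. For fixed $y$, its mean is at most $K/M=1/K$. Disjoint lists meet $Z$ independently. So its variance is at most the probability $\kappa(y)$ that two independent paths from $y$ have intersecting lists.

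To bound $\kappa$, label each $x$ by $a(x)$, for a random $H$-neighbor $z$ and a random $a$ with $(z,a)\in F$. Label each $y$ by a random element of the list of a random path from $y$. Use arbitrary labels where there is nothing to choose. In expectation this satisfies at least an $\mathbb E\kappa/K^2$ fraction of the edges, so $\mathbb E\kappa\le K^2\delta$. Chebyshev's inequality now gives $\Pr[\psi\ge2/K]\le K^4\delta$.

Therefore $F$ activates at least a $4/K$ fraction of a block with probability at most $2K^4\delta$. To reach level $\gamma\ge8/K$, a community needs at least $4\ell/K$ such blocks. This has probability at most
$$2^\ell(2K^4\delta)^{4\ell/K}\le1/r.$$
The probability that some $F$ brings $N_0$ communities to level $\gamma$ is thus at most $2^{N_0}/N_0!=o(1)$. Members have no outgoing edges, so seeding members affects at most $k\le N_0$ further communities. With probability $1-o(1)$, every seed set therefore has $c_\gamma\le2N_0$.

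Since $r^{1-1/s-\alpha}\ge N^{1+\Omega(1)}$, running the assumed algorithm with $L=1$ and evaluating its output separates the two cases. This takes time $2^{O(N^{\beta/\beta'})}\mathrm{poly}(N)$.

(b) Fix a small $\eta>0$. It is NP-hard to distinguish set systems on $m$ elements in which some $k$ sets cover everything from those in which any $k$ sets cover at most $(1-1/e+\eta)m$ elements [16]. By duplicating elements, assume that $m$ is large and $k\le\eta m$.

Put $D=m^9$ and $d=\eta/m$. The community has $D$ nodes, benefit 1 and threshold $\lceil dD\rceil$. Every ordered pair of its nodes is an edge of weight $(1+d)/D$. Identify the elements with $m$ of these nodes. For each set, add an outside node with edges of weight 1 to its elements.

The cascade from a set $J$ of community nodes examines each unordered pair at most once. It is therefore distributed as the union of the components meeting $J$ in the random graph $G(D,(1+d)/D)$. When $d\to0$ and $d^3D\to\infty$, with probability $1-o(1)$ this graph has one component of size $(2+o(1))dD$ and no other component larger than $D^{2/3}$ [17, Ch. 5].

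For $|J|\le m$, the small components contribute at most $m^7=o(dD)$ nodes. By symmetry, the success probability at either level $1$ or level $\gamma$ is thus $1-e^{-2d|J|}+o(1)$.

In the covering case, $\mathrm{OPT}\ge2\eta(1-\eta)-o(1)$, so we may take $L=\eta$. In the other case, the covered elements and the seeded members number at most $(1-1/e+2\eta)m$. Every seed set then has $c_\gamma\le2\eta(1-1/e+2\eta)+o(1)$. For small $\eta$, a ratio above $1-1/e$ separates the cases by a constant gap, which simulation detects.

(c) Use the same set system, with the $m$ elements as the community, no edges among them, and threshold $m$. Take $2\eta<\gamma-(1-1/e)$. Then $\mathrm{OPT}=1$ in the covering case, and every seed set has $c_\gamma=0$ in the other. □

**Non-submodularity of exponential moments.** A natural way to favor large cascades is to maximize $\ln\mathbb E e^{f(R(S))}$. This function is not submodular either. Take an edge $(a,z)$ of weight $1/2$ and edges $(z,x),(z,y)$ of weight 1. Let $f(Q)=|Q\cap\{x,y\}|$, $A=\{a,x\}$ and $B=\{a,y\}$. Submodularity would require
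$$e^2\Big(\frac{1+e}2\Big)^2\ge e^2\cdot\frac{1+e^2}2,$$
which is false. In the same example, (1) holds with equality.

## III. Cascade Inequalities

### A. Splitting Activation Functions

**Lemma 1.** *For nested seed sets $S_1\subseteq\dots\subseteq S_m$ in any threshold model, the joint law of $(R(S_1),\dots,R(S_m))$ is affine in each function $g_v$.*

*Proof.* Fix all resistances other than $\theta_v$. Let $Q_j$ be the final set from $S_j$ when $g_v$ is replaced by zero, and let $Q'_j=R(S_j\cup\{v\})$. Neither depends on $g_v$ or $\theta_v$. We have $R(S_j)=Q'_j$ if $\theta_v\le g_v(Q_j)$, and $R(S_j)=Q_j$ otherwise.

The points $g_v(Q_1)\le\dots\le g_v(Q_m)$ cut $(0,1)$ into intervals on which the outcome is constant. The lengths of these intervals are affine in $g_v$. □

Let $g$ be a submodular activation function, let $u\in V$, and put $w=g(\{u\})$. The *split of $g$ along $u$* is the pair
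$$g^1(Q)=\frac{g(Q)+w-g(Q\cup\{u\})}{w},\qquad g^0(Q)=\frac{g(Q\cup\{u\})-w}{1-w}.$$
If $w\in\{0,1\}$, only $g^w$ is defined, and it equals $g$. A function *ignores* a node if adding that node never changes its value.

**Lemma 2.** *Both parts of the split are activation functions, and $g=wg^1+(1-w)g^0$. The function $g^1$ equals 1 on every set containing $u$. The function $g^0$ is submodular and ignores $u$. Both ignore every node that $g$ ignores.*

*Proof.* By submodularity, $g(Q\cup\{u\})-g(Q)$ is nonincreasing in $Q$ and lies in $[0,w]$. It equals $w$ for $Q=\emptyset$ and 0 for $Q\ni u$. This gives the claims about $g^1$. The others follow directly from the formulas. □

Given a submodular model and sets $S_1,\dots,S_k$, we define an *exploration*. It marks nodes and modifies one or more copies of the model.

Stage $j=1,\dots,k$ begins by marking the unmarked nodes of $S_j$. While some pair $(u,v)$ with $u$ marked and $v$ unmarked has not been queried, we query the first such pair. Each copy gives an answer $a\in\{0,1\}$, splits its function $g$ at $v$ along $u$, and replaces it by $g^a$. If $w\in\{0,1\}$, every copy answers $w$. The node $v$ is marked exactly when some copy answers 1. Let $D_j$ be the set of nodes marked in stage $j$.

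An unmarked node has received only answers 0. Its function is therefore submodular and the same in all copies. So every split is defined, and its weight $w$ is common to all copies. There are at most $n^2$ queries.

**Lemma 3.** *At the end of the exploration, the following hold for every $j$ and every $\theta$.*

*(i) The set $D_1\cup\dots\cup D_j$ is closed in every copy.*

*(ii) If a copy answered 1 to every query of stage $j$ that marked a node, then $D_j\subseteq R(S_j,\theta)$ in that copy.*

*Proof.* A node that is unmarked after stage $j$ has received answer 0 for every $u\in D_1\cup\dots\cup D_j$. By Lemma 2, its function ignores these nodes from then on, and so it vanishes on their union. This proves (i).

In a query $(u,v)$ of stage $j$ we have $u\in D_j$, since the pairs with earlier $u$ have been exhausted. After answer 1, the activation of $u$ forces that of $v$. Induction on the order of marking proves (ii). □

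### B. Exponential Submodularity

**Theorem 2.** *In a submodular threshold model, let $f:2^V\to\mathbb R$ be nondecreasing and submodular. For all $T,S_1,\dots,S_k\subseteq V$, with $S=\bigcup_jS_j$,*
$$\prod_{j=1}^k\mathbb E\,e^{f(R(T\cup S_j))}\ \ge\ \Big(\mathbb E\,e^{(1-1/k)f(R(T))}\Big)^k\cdot\mathbb E\,e^{f(R(S))}.\tag{2}$$

*Proof.* Run the exploration with copies $P,P',P_1,\dots,P_k$. For their current states, define
$$Y=\mathbb E_P\,e^{(1-1/k)f(R(T))},\quad Y'=\mathbb E_{P'}\,e^{f(R(S))},\quad Y_j=\mathbb E_{P_j}\,e^{f(R(T\cup S_j))},$$
and
$$\Phi=\sum_j\ln Y_j-k\ln Y-\ln Y'.$$
We choose random answers so that $\Phi$ does not increase in expectation and always ends nonnegative. Its initial value is then nonnegative, which is (2).

Consider a query with $0<w<1$; other queries change no function. By Lemmas 1 and 2, each quantity $W$ among $Y,Y',Y_1,\dots,Y_k$ satisfies $W=wW^1+(1-w)W^0$, where $W^a$ is its value after answer $a$. Let
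$$I(\zeta)=\zeta\ln\frac\zeta w+(1-\zeta)\ln\frac{1-\zeta}{1-w}\ \ge 0.$$
Concavity of the logarithm gives
$$\zeta\ln W^1+(1-\zeta)\ln W^0-\ln W\le I(\zeta),\tag{3}$$
with equality when $\zeta=wW^1/W$.

Put $\alpha=wY^1/Y$ and $\beta=w(Y')^1/Y'$, and draw a fresh uniform $U\in(0,1)$. In stage $j$, the answers are as follows.

- Copy $P$, and each $P_i$ with $i\ne j$, answers 1 if $U\le\alpha$.
- Copy $P'$ answers 1 if $U\le\beta$.
- Copy $P_j$ answers 1 if $U\le\max(\alpha,\beta)$.

Equality holds in (3) for $Y$ and $Y'$. The expected change of $\Phi$ is therefore at most
$$(k-1)I(\alpha)+I(\max(\alpha,\beta))-kI(\alpha)-I(\beta)=-I(\min(\alpha,\beta))\le0.$$

Now consider the final copies, and let $D=\bigcup_jD_j$. This set contains $S$ and is closed by Lemma 3(i). Hence $Y'\le e^{f(D)}$.

Use the same resistances in all copies. Let $Q$ be $R(T)$ in $P$, and let $Q_j$ be $R(T\cup S_j)$ in $P_j$. By Lemma 3(ii), $D_j\subseteq Q_j$. The copies $P$ and $P_j$ differ only at nodes of $D_j$, so $Q_j$ is also closed in $P$. It follows that $Q\cup D_j\subseteq Q_j$. Submodularity and monotonicity of $f$ give
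$$\sum_jf(Q_j)\ge\sum_jf(Q\cup D_j)\ge(k-1)f(Q)+f(D).$$
By Hölder's inequality,
$$\prod_jY_j^{1/k}\ge\mathbb E\exp\Big(\frac1k\sum_jf(Q_j)\Big)\ge Y\,e^{f(D)/k}\ge Y\,(Y')^{1/k}.$$
Thus the final value of $\Phi$ is nonnegative. □

Replace $f$ by $sf$ in (2), take logarithms, divide by $s$, and let $s\downarrow0$. This gives
$$\sum_j\mathbb Ef(R(T\cup S_j))\ge(k-1)\,\mathbb Ef(R(T))+\mathbb Ef(R(S)).\tag{4}$$
For $k=2$ and $T=S_1\cap S_2$, inequality (2) is (1), and (4) is the theorem of Mossel and Roch.

### C. Large Increments

Theorem 2 alone will lose a power of the success probability. To avoid that loss, we treat separately the successes in which one seed makes a large contribution.

Fix a submodular model, a community $C$, an ordered seed set $S=\{s_1,\dots,s_k\}$ and a real $t>0$. Write $X(T)=|R(T)\cap C|$ and $S_{\le j}=\{s_1,\dots,s_j\}$. Using the same resistances for all seed sets, define
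$$\lambda=\Pr[X(S)\ge t],\qquad \sigma=\Pr\big[X(S_{\le j})-X(S_{\le j-1})\ge t\text{ for some }j\big].$$

**Lemma 4.** *Let $G(T)=\Pr[X(T)\ge t]$. For every $T\subseteq V$,*
$$\sum_jG(T\cup\{s_j\})\ge(k-1)G(T)+\sigma.$$

*Proof.* Explore a single copy with $S_j=\{s_j\}$, answering 1 with probability $w$ at each query. By Lemmas 1 and 2, averaging over the final copy recovers the original law of the cascades from any nested sequence of seed sets.

By Lemma 3, the final copy satisfies $R(S_{\le j})=D_1\cup\dots\cup D_j$ for every $\theta$. Hence the event $\mathcal E$ that $|D_j\cap C|\ge t$ for some $j$ has probability $\sigma$.

Let $G'$ denote the function $G$ of the final copy. If $|D_j\cap C|\ge t$, Lemma 3(ii) gives $G'(T\cup\{s_j\})=1$. Since $G'$ is nondecreasing,
$$\sum_j\big(G'(T\cup\{s_j\})-G'(T)\big)\ge\mathbf 1_{\mathcal E}-G'(T).$$
Taking expectations proves the lemma. □

**Lemma 5.** *For every $y\ge0$,*
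$$\Pr[X(S)\ge2t+y]\le\sigma+\lambda\Pr[X(S)\ge y].$$

*Proof.* When $X(S)\ge t$, let $J$ be the first index with $X(S_{\le J})\ge t$, and let $Q=R(S_{\le J})$. Outside the event defining $\sigma$, we have $|Q\cap C|<2t$. It therefore suffices to show
$$\Pr\big[J\text{ exists},\ |(R(S)\setminus Q)\cap C|\ge y\big]\le\lambda\Pr[X(S)\ge y].\tag{5}$$

Condition on the values of $J$ and $Q$. This imposes a condition on the resistances inside $Q$, together with $\theta_v>g_v(Q)$ for each $v\notin Q$. Define
$$\theta'_v=1+g_v(Q)-\theta_v\quad(v\notin Q),\qquad\theta'_v=\theta_v\quad(v\in Q).$$
Then $\theta'$ has the same conditional law as $\theta$.

Let $W=R(S,\mathbf 1-\theta)$. For $v\notin Q\cup W$, submodularity gives
$$g_v(Q\cup W)\le g_v(Q)+g_v(W)<g_v(Q)+1-\theta_v=\theta'_v.$$
So $Q\cup W$ is closed under $\theta'$, and $R(S,\theta')\setminus Q\subseteq W$. Summing over $J$ and $Q$, the left side of (5) is at most
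$$\Pr\big[|R(S,\theta)\cap C|\ge t,\ |R(S,\mathbf 1-\theta)\cap C|\ge y\big].$$
The first event is decreasing in $\theta$ and the second is increasing. By Harris's inequality [18], such events are negatively correlated under a product measure. This proves (5). □

## IV. Potentials for One Community

Keep the notation of Section III-C. The algorithm will use a different utility of $X$ at each greedy step.

**Definition 2.** (Schedule) *A schedule with target $\tau$ is a sequence of real functions $u_0,\dots,u_k$ such that $u_k(x)\le\mathbf 1[x\ge\tau]$ for all $x\ge0$, and*
$$\frac1k\sum_j\mathbb E\,u_{q+1}(X(T\cup\{s_j\}))\ge\mathbb E\,u_q(X(T))\tag{6}$$
*for all $T\subseteq V$ and $0\le q<k$. Its value is $u_0(0)$.*

Put $\rho_q=(1-1/k)^{k-q}$, with $\rho_k=1$. Then $\rho_0\le1/e$ and $\rho_{q+1}-\rho_q=\rho_{q+1}/k$. Let $\nu(x)=\min(x/t,1)$, the truncation used in the sandwich bound of [1].

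**Lemma 6.** *The following are schedules.*

*(i) The step schedule*
$$u_q(x)=\rho_q\mathbf 1[x\ge t]+(1-\rho_q)\sigma$$
*has target $t$ and value at least $(1-1/e)\sigma$.*

*(ii) For $0<\eta<1$, the linear schedule*
$$u_q(x)=\rho_q\nu(x)+(1-\rho_q)\lambda-\eta^2$$
*has target $\eta^2t$ and value at least $(1-1/e)\lambda-\eta^2$.*

*(iii) For $0<\mu\le\lambda$ and $0<\delta<1-1/e$, put $\omega=\delta^{-1}\ln(2/\mu)$. The exponential schedule*
$$u_q(x)=\mu^{1-q/k}e^{-\omega\rho_q(1-\nu(x))}-e^{-\omega(1/e+\delta)}$$
*has target $(1-1/e-\delta)t$ and value at least $(\mu/2)^{1+1/(e\delta)}$.*

*Proof.* In each case $u_k\le1$, and $u_k\le0$ below the stated target. For (i), inequality (6) follows from Lemma 4. For (ii), it follows from (4) with $f(Q)=\nu(|Q\cap C|)$, since $\mathbb E\nu(X(S))\ge\lambda$. Both values follow from $\rho_0\le1/e$.

For (iii), let $Z_q(T)=\mathbb Ee^{\omega\rho_q\nu(X(T))}$, and note that $Z_{q+1}(S)\ge\mu e^{\omega\rho_{q+1}}$. Apply Theorem 2 with $f(Q)=\omega\rho_{q+1}\nu(|Q\cap C|)$. With the inequality of arithmetic and geometric means, it gives
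$$\frac1k\sum_jZ_{q+1}(T\cup\{s_j\})\ge Z_q(T)\,Z_{q+1}(S)^{1/k}\ge Z_q(T)\,\mu^{1/k}e^{\omega(\rho_{q+1}-\rho_q)}.$$
Multiplying by $\mu^{1-(q+1)/k}e^{-\omega\rho_{q+1}}$ gives (6). Finally,
$$u_0(0)\ge e^{-\omega/e}(\mu-e^{-\omega\delta})=(\mu/2)^{1+1/(e\delta)}.\qquad\square$$

For $\delta=1/e$, the exponential schedule has target at least $t/4$ and value at least $\mu^2/4$.

In each formula for $u_q$, call the first term the *score*. It lies in $[0,1]$ and does not involve the unknown numbers $\lambda$ and $\sigma$. The other terms do not depend on $x$, so they do not affect a greedy choice.

## V. Algorithmic Framework

Inequality (6) is linear in the utilities. Schedules for different communities can therefore be added, and a single greedy run serves all of them with the same $k$ seeds. It remains to guess a suitable schedule for each community.

**Theorem 3.** *Fix $0<\epsilon<1/2$. In every submodular threshold model, and for arbitrary thresholds, each of the following guarantees is attainable with probability at least $0.99$, using at most $k$ seeds and time $2^{O(r)}\mathrm{poly}(n,b/L)$.*

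*(a) $c_\gamma(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}$ at level $\gamma=\epsilon^2/250$.*

*(b) $c_\gamma(S)\ge\mathrm{OPT}/6$ at level $\gamma=1/12$.*

*(c) $c_\gamma(S)\ge b\,\big(\mathrm{OPT}/(4b)\big)^{K}$ at level $\gamma=1-1/e-\epsilon$, where $K=1+1/(e\epsilon)$.*

*The model is accessed only by simulating cascades from chosen seed sets.*

We use Algorithm 1 with the following parameters. Here $\pi_i$ is a guess for the probability that the optimum influences $C_i$.

| Part | $\eta$ | $t_i$ | $\mu_i$ | $\delta$ | $\xi$ |
|---|---|---|---|---|---|
| (a) | $\epsilon/7$ | $h_i/5$ | $2\sqrt{\pi_i}$ | $1/e$ | $\eta L$ |
| (b) | $1/100$ | $h_i/3$ | $\sqrt{0.7\pi_i}$ | $1/e$ | $L/250$ |
| (c) | $1/8$ | $h_i$ | $\pi_i$ | $\epsilon$ | $\frac b2\big(\frac L{4b}\big)^K$ |

**Algorithm 1** Scheduled Greedy

1. Enumerate all $\Lambda\in\{b,b/2,b/4,\dots\}$ with $\Lambda\ge L$, and all nonnegative integers $z_1,\dots,z_r$ with $\sum_i z_i\le r/\eta$. Put $\pi_i=z_i\eta\Lambda/(rb_i)$.
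2. For each such choice, enumerate all ways to give each community the zero, step, linear or exponential scores. Allow the last only if $0<\mu_i\le1$.
3. For each resulting guess, start from $T_0=\emptyset$. For $q=1,\dots,k$, let $T_q=T_{q-1}\cup\{v\}$, where $v\in V$ maximizes an estimate of $\sum_ib_i\,\mathbb E\,\mathrm{score}_{i,q}(X_i(T_{q-1}\cup\{v\}))$.
4. Among all sets $T_k$ obtained, return one with the largest estimate of $c_\gamma$.

All estimates use fresh simulations and have additive accuracy $\xi/(2k+2)$.

*Proof of Theorem 3.* There are at most $2^{r+r/\eta}$ vectors $z$, and hence $2^{O(r)}(1+\log(b/L))$ guesses. Each estimate is the mean of a variable in $[0,b]$. Let $E$ be the total number of estimates. By Hoeffding's inequality, $O((kb/\xi)^2\log(2E))$ simulations per estimate make all of them accurate with probability at least $0.99$. This gives the running time. Assume from now on that all estimates are accurate.

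Fix an optimal set $S^*=\{s_1,\dots,s_k\}$, and let $p_i=\Pr[X_i(S^*)\ge h_i]$. One guess has $\mathrm{OPT}\le\Lambda<2\,\mathrm{OPT}$ and $z_i=\lfloor rb_ip_i/(\eta\Lambda)\rfloor$. For this guess,
$$\pi_i\le p_i,\qquad\sum_ib_i\pi_i\ge(1-2\eta)\,\mathrm{OPT}.\tag{7}$$

Suppose that the chosen scores belong to schedules $u_{i,q}$ for $S^*$, with targets at least $\gamma h_i$. Put $\Psi_q(T)=\sum_ib_i\,\mathbb Eu_{i,q}(X_i(T))$. By (6), for every $T$ there is a $j$ with $\Psi_{q+1}(T\cup\{s_j\})\ge\Psi_q(T)$. Each greedy step therefore loses at most $\xi/(k+1)$, and so does the final selection. Since $\Psi_k\le c_\gamma$, the output $S$ satisfies
$$c_\gamma(S)\ge\sum_ib_i\,u_{i,0}(0)-\xi.\tag{8}$$

It remains to exhibit schedules of large value. A community with $\pi_i=0$ receives the zero schedule. Consider any other community, drop its index, and define $\lambda$ and $\sigma$ from $S^*$ and $t$. Note that $\lambda\ge p\ge\pi$.

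*Part (a).* Here $h=5t$. Lemma 5, applied with $y=3t$ and then with $y=t$, gives
$$\pi\le p\le(1+\lambda)\sigma+\lambda^3.\tag{9}$$
There are three cases.

- If $\lambda\ge\eta$, the linear schedule has value at least $(1-1/e-\eta)\lambda\ge(1-1/e-\eta)\pi$.
- If $\lambda\ge2\sqrt\pi$, the exponential schedule applies and has value at least $\mu^2/4=\pi$.
- Otherwise, (9) gives $\pi\le(1+\eta)\sigma+4\eta\pi$, so $\sigma\ge(1-5\eta)\pi$. The step schedule then has value at least $(1-1/e-4\eta)\pi$.

All three targets are at least $\eta^2h/5\ge\epsilon^2h/250$. By (7) and (8),
$$c_\gamma(S)\ge\big((1-1/e-4\eta)(1-2\eta)-\eta\big)\mathrm{OPT}\ge(1-1/e-\epsilon)\,\mathrm{OPT}.$$

*Part (b).* Here $h=3t$, and Lemma 5 gives $\pi\le\sigma+\lambda^2$. If $\lambda^2\ge0.7\pi$, the exponential schedule has value at least $0.175\pi$. Otherwise $\sigma\ge0.3\pi$, and the step schedule has value at least $0.3(1-1/e)\pi>0.175\pi$. Both targets are at least $h/12$. Hence
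$$c_\gamma(S)\ge(0.175\cdot0.98-0.004)\,\mathrm{OPT}>\mathrm{OPT}/6.$$

*Part (c).* Use the exponential schedule, which has target $\gamma h$ and value at least $(\pi/2)^K$. Jensen's inequality and (7) give
$$\sum_ib_i\Big(\frac{\pi_i}2\Big)^K\ge b\Big(\frac{3\,\mathrm{OPT}}{8b}\Big)^K\ge\frac{3b}2\Big(\frac{\mathrm{OPT}}{4b}\Big)^K.$$
Subtracting $\xi$ as in (8) completes the proof. □

**Corollary 1.** *In every submodular threshold model and for every integer $1\le d\le r$, ratio $1/(7d)$ at level $1/12$ is attainable in time $2^{O(r/d)}\mathrm{poly}(n,r,b/L)$.*

*Proof.* Divide the communities into $d$ groups of size at most $\lceil r/d\rceil$. Some group has optimum at least $\mathrm{OPT}/d$. Run the algorithm of Theorem 3(b), with lower bound $L/d$, on each group whose total benefit is at least $L/d$. Estimate the value of each output within $L/(100d)$, and return the best. The ratio is at least $(1/6-1/50)/d>1/(7d)$. □

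Taking $d=\lceil r^\alpha\rceil$ gives ratio $\Omega(r^{-\alpha})$ in time $2^{O(r^{1-\alpha})}$ times a polynomial. This matches the exponent in Theorem 1(a).

## VI. Conclusion

Once thresholds are relaxed by a constant factor, the ratio $1-1/e-\epsilon$ of IM extends to IMC under every submodular threshold model, at a cost exponential in the number of communities. Under the assumptions of Theorem 1, both this ratio and the exponent in the trade-off between ratio and time are optimal.

These results concern large thresholds. When $h_i\le1/\gamma$, one active member meets the relaxed threshold, so they do not improve the guarantees of [1] for exact bounded thresholds. We have not optimized the levels in Theorem 3(a) and (b), and we have not evaluated the algorithm experimentally. We also do not settle whether a ratio independent of $\mathrm{OPT}/b$ is attainable at every level below $1-1/e$.
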